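# A Short Proof of the Strict Feasibility Theorem for Pseudo-Monotone Compact Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be a nonempty closed convex subset of a real Hilbert space whose barrier cone has nonempty interior, and let $F$ be a compact field that is pseudo-monotone on $K$ in Karamardian's sense. A theorem of X. Liu states that the associated variational inequality has a nonempty bounded solution set exactly when it is strictly feasible. We give a short proof from Schauder's fixed point theorem and the uniform boundedness principle. The strictly feasible point is obtained by solving one auxiliary problem, in which an affine term of rank at most one is added to $F$. The proof uses no degree, homotopy, recession cone or passage to a limit.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $K\subseteq H$ is nonempty, closed and convex. For a mapping $F:H\to H$, the variational inequality $VIP(K,F)$ asks for a point $x\in K$ with

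$$\langle F(x),y-x\rangle\ge 0\quad\text{for all } y\in K.$$

Its solution set is written $SOL(K,F)$. If $K$ is a cone, this is the complementarity problem. The problem is called *strictly feasible* if $F$ sends some point of $K$ into $\operatorname{int}(-\operatorname{barr}(K))$, where $\operatorname{barr}(K)$ is the barrier cone recalled in Section 2.

Karamardian [6] showed that strict feasibility yields solutions of pseudo-monotone complementarity problems in $\mathbb R^n$. For such problems, its equivalence with nonemptiness and boundedness of the solution set is treated in [3, Theorem 2.4.4]. He and Ng [5] and He [4] obtained equivalences for set-valued mappings under the stronger hypothesis of stable pseudo-monotonicity. Liu [7, Theorem 3.1] proved the equivalence for pseudo-monotone compact fields in Hilbert spaces, assuming $\operatorname{int}(\operatorname{barr}(K))\neq\emptyset$. This is the theorem proved here, with the same hypotheses and conclusion.

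Both directions of the proof in [7] rely on He's recession-cone criterion for nonempty bounded solution sets [4, Theorem 3.2]; see Crouzeix [2] for earlier criteria in finite dimensions. To find a strictly feasible point, that proof bounds the zeros of a homotopy by a weak limit argument and computes a Leray–Schauder degree. It then uses stability of the degree to solve $VIP(K,F-\varepsilon q)$, where $q\in\operatorname{int}(-\operatorname{barr}(K))$ and $\varepsilon>0$ is small.

We keep from [7] the idea of perturbing $F$ in the direction $q$, but replace the constant $\varepsilon$ by the affine function $r-\langle q,x\rangle$. This function is negative far out in $K$, so the perturbed problem is solvable by the usual coercivity argument. For large $r$ it is positive at every solution of that problem, which gives strict feasibility.

This choice of perturbation is the contribution of the note; I have not found it in earlier work. The two lemmas below and the argument for the "if" part are classical in substance (see [6], [8] and [3, Sections 2.2 and 2.3]). They are proved in full, and no result of [4] or [7] is used.

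## 2. Preliminaries

The barrier cone of $K$ is $\operatorname{barr}(K):=\{p\in H:\sup_{x\in K}\langle p,x\rangle<\infty\}$. For $q\in H$ and $r\in\mathbb R$, put

$$B:=-\operatorname{barr}(K)=\Big\{p\in H:\inf_{x\in K}\langle p,x\rangle>-\infty\Big\},\qquad K_{q,r}:=\{x\in K:\langle q,x\rangle\le r\}.$$

The set $B$ is closed under addition and under multiplication by positive scalars.

A mapping $T:H\to H$ is *compact* if it is continuous and takes bounded sets to relatively compact sets. In that case $x\mapsto x-T(x)$ is called a *compact field*. A mapping $F$ is *pseudo-monotone* on $K$ if, for all $a,x\in K$,

$$\langle F(a),x-a\rangle\ge0\ \Longrightarrow\ \langle F(x),x-a\rangle\ge0. \tag{1}$$

Exchanging $a$ and $x$ and taking the contrapositive gives the equivalent form

$$\langle F(a),x-a\rangle>0\ \Longrightarrow\ \langle F(x),x-a\rangle>0. \tag{2}$$

We use three textbook facts, in which $C\subseteq H$ is nonempty, closed and convex.

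- *Projection* [1]. The nearest point mapping $\Pi_C:H\to C$ is continuous, and $x=\Pi_C(w)$ implies $\langle x-w,z-x\rangle\ge0$ for all $z\in C$.
- *Uniform boundedness* [1]. A subset of $H$ is bounded if every functional $\langle v,\cdot\rangle$, $v\in H$, is bounded above on it.
- *Schauder's theorem* [9]. A continuous mapping of $C$ into itself with relatively compact range has a fixed point.

**Lemma 2.1.** *If $q\in\operatorname{int}(B)$ and $r\in\mathbb R$, then $K_{q,r}$ is bounded.*

*Proof.* Given $v\in H$, choose $\varepsilon>0$ with $q-\varepsilon v\in B$. For all $x\in K_{q,r}$,

$$\varepsilon\langle v,x\rangle=\langle q,x\rangle-\langle q-\varepsilon v,x\rangle\le r-\inf_{y\in K}\langle q-\varepsilon v,y\rangle<\infty.$$

Uniform boundedness gives the claim. ∎

**Lemma 2.2.** *Let $G$ be a compact field, let $a\in K$, and let $D\subseteq H$ be bounded. If $\langle G(x),x-a\rangle>0$ for all $x\in K\setminus D$, then $\emptyset\ne SOL(K,G)\subseteq D$.*

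*Proof.* Every solution $x$ satisfies $\langle G(x),x-a\rangle\le0$, and so lies in $D$.

For existence, take an open ball $U\supseteq D\cup\{a\}$ and put $C:=K\cap\operatorname{cl}(U)$. Since $G$ is a compact field and $C$ is bounded, Schauder's theorem gives $x\in C$ with $x=\Pi_C(x-G(x))$. Thus

$$\langle G(x),z-x\rangle\ge0\quad\text{for all } z\in C.$$

Taking $z=a$ shows that $x\in D\subseteq U$. Hence, for any $y\in K$, we may take $z=x+t(y-x)$ with $t>0$ small. This gives $\langle G(x),y-x\rangle\ge0$. ∎

## 3. Main Results

**Theorem 3.1** (Liu [7])**.** *Let $K$ be a nonempty closed convex subset of $H$ with $\operatorname{int}(\operatorname{barr}(K))\ne\emptyset$, and let $F:H\to H$ be a compact field that is pseudo-monotone on $K$. Then $SOL(K,F)$ is nonempty and bounded if and only if*

$$F(K)\cap\operatorname{int}(-\operatorname{barr}(K))\ne\emptyset. \tag{3}$$

*Proof.* **The "only if" part.** Choose $a\in SOL(K,F)$ and $q\in\operatorname{int}(B)$. As $SOL(K,F)$ is bounded, there is $r\in\mathbb R$ with

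$$\langle q,x\rangle<r\quad\text{for all } x\in SOL(K,F). \tag{4}$$

Define

$$G(x):=F(x)+\big(\langle q,x\rangle-r\big)q.$$

The added term is a compact mapping, so $G$ is a compact field. For $x\in K\setminus K_{q,r}$ we have $\langle q,x\rangle>r>\langle q,a\rangle$. Also $\langle F(x),x-a\rangle\ge0$ by (1), because $a$ is a solution. Therefore

$$\langle G(x),x-a\rangle=\langle F(x),x-a\rangle+\big(\langle q,x\rangle-r\big)\langle q,x-a\rangle>0.$$

By Lemmas 2.1 and 2.2, there is $x_0\in SOL(K,G)$ with $\lambda:=r-\langle q,x_0\rangle\ge0$.

If $\lambda=0$, then $G(x_0)=F(x_0)$, so $x_0\in SOL(K,F)$ and $\langle q,x_0\rangle=r$, contrary to (4). Hence $\lambda>0$. Moreover $G(x_0)\in B$, since $x_0$ minimizes $\langle G(x_0),\cdot\rangle$ on $K$. Thus

$$F(x_0)=G(x_0)+\lambda q\in G(x_0)+\lambda\operatorname{int}(B).$$

The set on the right is an open subset of $B$, which proves (3).

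**The "if" part.** Choose $a\in K$ with $q:=F(a)\in\operatorname{int}(B)$, and put $r:=\langle q,a\rangle$. For $x\in K\setminus K_{q,r}$ we have $\langle F(a),x-a\rangle>0$, and hence $\langle F(x),x-a\rangle>0$ by (2). By Lemmas 2.1 and 2.2, $SOL(K,F)$ is a nonempty subset of the bounded set $K_{q,r}$. ∎

## References

[1] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, New York (2011), Chapters 2 and 5.

[2] J.-P. Crouzeix, Pseudomonotone variational inequality problems: existence of solutions, *Math. Programming*, **78** (1997), 305–314.

[3] F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York (2003).

[4] Y. R. He, Stable pseudomonotone variational inequality in reflexive Banach spaces, *J. Math. Anal. Appl.*, **330** (2007), 352–363.

[5] Y. R. He, K. F. Ng, Strict feasibility of generalized complementarity problems, *J. Aust. Math. Soc.*, **81** (2006), 15–20.

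[6] S. Karamardian, Complementarity problems over cones with monotone and pseudomonotone maps, *J. Optim. Theory Appl.*, **18** (1976), 445–454.

[7] X. Liu, article on strict feasibility of variational inequalities with pseudo-monotone compact fields in Hilbert spaces. (The copy consulted does not show the title or publication details.)

[8] J. J. Moré, Coercivity conditions in nonlinear complementarity problems, *SIAM Review*, **16** (1974), 1–16.

[9] J. Schauder, Der Fixpunktsatz in Funktionalräumen, *Studia Math.*, **2** (1930), 171–180.
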